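# UNIQUENESS OF NETWORK PARAMETERIZATIONS BEYOND ONE HIDDEN LAYER

Claude

*Autonomous unpublished manuscript*

**Abstract.** Once its visibly redundant units are removed, a Gaussian feedforward network of any depth and any pattern of connections is determined by its input-output function, up to permutations and sign flips. For every even or odd non-polynomial rational activation function, the same statement is true with one hidden layer and false with two. Both results belong to a complete classification of the even or odd analytic activations having a derivative of the form $\sum R\,e^{P}$, with $R$ rational and $P$ polynomial. The error function, arctangent, sinc and Gabor functions behave like the Gaussian.

## 1 Introduction

Sussmann (1992) showed that a reduced one-hidden-layer tanh network is determined by its input-output function, up to permutations of units and sign flips. Kainen, Kůrková, Kreinovich and Sirisaengtaksin (1994) obtained the same conclusion for the Gaussian and for even or odd, asymptotically constant, non-polynomial rational functions.

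With more hidden layers, Fefferman (1994) proved uniqueness for generic fully connected tanh networks. The work closest to ours is that of Vlačić and Bölcskei (2021, 2022). They removed the assumptions on weights and connections, for tanh and a class of related functions, by following poles through the layers. Their activations have infinitely many poles, whereas the Gaussian has none and a rational function has finitely many. Other multilayer results concern generic analytic activations (Zhang, 2024), generic polynomials of large degree (Kohn et al., 2026), and open sets of ReLU parameters (Grillo and Montúfar, 2026). Grohs and Trödler (2026) list the Gaussian among the activations for which their sampling theory requires a uniqueness theorem.

Here we determine the exact depth to which uniqueness holds, for every even or odd function in a class containing the Gaussian, the rational functions, the polynomials, sine and cosine. The answer is always zero, one or infinity. The Gaussian theorem of Kainen et al. extends to all feedforward networks, including those with skip connections, with no genericity assumption. Their rational theorem holds without asymptotic constancy, but it extends to two hidden layers for no rational function.

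Definitions and quoted tools are collected in Section 2. The results are stated in Section 3 and proved in Section 4.

## 2 Sign-uniqueness and depth

Let $s:\mathbf R\to\mathbf R$ be an even or odd activation function. A *network* with input $\mathbf x\in\mathbf R^n$ has finitely many hidden units. Unit $j$ has *net input* $f_j$ and output $y_j$, where

$$f_j=b_j+\mathbf w_j\cdot\mathbf x+\sum_p v_{jp}\,y_p,\qquad y_j=s(f_j).$$

The graph with an edge $p\to j$ whenever $v_{jp}\ne0$ must be acyclic. The *input-output (I/O) function* is $t+\mathbf w_0\cdot\mathbf x+\sum_j\beta_jy_j$. The *depth* of a unit is the largest number of hidden units on a path ending at it. The depth of the network is the largest depth of a unit.

A network is *reduced* if

- (R1) every unit has a non-zero incoming weight;
- (R2) no two of the vectors $(b_j,\mathbf w_j,(v_{jp})_p)$ are equal or opposite;
- (R3) every unit has a non-zero outgoing weight, to another unit or to the output.

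A *sign flip* negates the bias and incoming weights of one unit, and also its outgoing weights if $s$ is odd. We say that $s$ has the *sign-uniqueness property at depth $L$* if any two reduced networks of depth at most $L$ with the same I/O function differ only by sign flips and a relabeling of hidden units. The two networks are not assumed to have the same size or graph.

Whenever one of (R1)–(R3) fails, a unit can be absorbed into biases, merged with another, or deleted. This gives:

**Proposition 1.** *Every network has the same I/O function as a reduced network of no greater size or depth.*

Define real vector spaces of functions of one variable by

$$W_{-1}=\mathbf R,\qquad W_0=\mathbf R+\mathbf Rx,\qquad W_{l+1}=W_l+\operatorname{span}\{s(f):f\in W_l\}.$$

A *family of level $l$* is a non-empty finite list $f_1,\dots,f_J\in W_l\setminus W_{l-1}$ with $f_i\ne\pm f_j$ for $i\neq j$. Consider the condition

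$(I_l)$ for every family of level $l$, no non-trivial real combination $\sum c_js(f_j)$ lies in $W_l$.

**Proposition 2.** *If $(I_l)$ holds for $0\le l<L$, then $s$ has the sign-uniqueness property at depth $L$.*

Call a function $s$, analytic on $\mathbf R$, *admissible* if for some $m\ge0$

$$s^{(m)}=\sum_P R_P\,e^{P}. \tag{1}$$

The sum is finite, the $P$ are distinct complex polynomials with $P(0)=0$, and the $R_P$ are non-zero complex rational functions. The representation is unique for each $m$, since the $e^P$ are linearly independent over $\mathbf C(x)$. The non-zero $P$ in (1) do not depend on $m$ and are called the *exponents* of $s$. We use these terms for complex-valued functions too. An *exponential polynomial* is a finite sum $\sum p_\lambda(x)e^{\lambda x}$ with $\lambda\in\mathbf C$ and $p_\lambda$ polynomial.

We need three known results from differential algebra. Part (a) below is the Kolchin–Ostrowski theorem (Kolchin, 1968). Part (b) is due to Harris and Sibuya (1985); see also Singer (1986). Part (c) is Picard–Vessiot theory (van der Put and Singer, 2003, Chapter 1). A "linear equation" means a non-zero homogeneous linear differential equation.

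**Theorem 1.** *Let $k\subset\Omega$ be differential fields, both with field of constants $\mathbf C$.*

*(a) Suppose $\eta_i\in\Omega$ and $\zeta_j\in\Omega\setminus\{0\}$ satisfy $\eta_i'\in k$ and $\zeta_j'/\zeta_j\in k$, and are together algebraically dependent over $k$. Then $k$ contains a non-trivial $\mathbf C$-linear combination of the $\eta_i$, or a product $\prod\zeta_j^{n_j}$ with integers $n_j$ not all zero.*

*(b) If $y$ and $1/y$ both satisfy linear equations over $k$, then $y'/y$ is algebraic over $k$.*

*(c) Suppose $k$ is algebraically closed and every linear equation over $k$ has a fundamental system in $\Omega$. The solutions of these equations form a differential ring $T(k)$. Each finite subset of $T(k)$ lies in a Picard–Vessiot ring $A$, with $k\subset A\subset T(k)$. The ring $A$ is a normal noetherian differential domain whose only differential ideals are $0$ and $A$. Its differential $k$-automorphisms form a connected linear algebraic group $G$ over $\mathbf C$, acting rationally on $A$ with fixed ring $k$. If $G$ has the additive group as a quotient, then some $\tau\in\Omega\setminus k$ has $\tau'\in k$.*

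## 3 Main results

Every even or odd admissible activation function falls under exactly one of the next three theorems.

**Theorem 2.** *Let $s$ be even or odd and admissible. If $s$ is not the sum of a rational function and an exponential polynomial, then $s$ has the sign-uniqueness property at every depth.*

This applies to the Gaussian, and also to

$$\operatorname{erf}x,\quad \arctan x,\quad \frac{\sin x}{x},\quad \log(1+x^2),\quad (1-x^2)e^{-x^2/2},\quad e^{-x^2}\cos\omega x .$$

**Theorem 3.** *Let $s$ be even or odd and the sum of a non-polynomial rational function without real poles and an exponential polynomial, possibly zero. Then $s$ has the sign-uniqueness property at depth one but not at depth two. In fact, some reduced single-input network with two hidden layers and no skip connections computes the zero function.*

For $s(x)=1/(1+x^2)$ there is a short example. The identity $s(y)+s(1/y)=1$, with $y=(1+4x^2)/(1+x^2)$, gives

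$$s\big(4-3s(x)\big)=1-s\big(\tfrac14+\tfrac34s(2x)\big).$$

For general $s$ we obtain the network by counting poles. In the terminology of Vlačić and Bölcskei (2021), the null-net condition fails for all of these activations. They observed such failures for piecewise linear ones.

The remaining case is elementary. Kainen et al. (1994) noted it for polynomials, sine and cosine.

**Theorem 4.** *An even or odd exponential polynomial does not have the sign-uniqueness property at depth one.*

Thus, for even or odd admissible functions, uniqueness at depth two implies uniqueness at all depths.

Parity matters in Theorem 2. Put $\theta=4x^3-3x$ and $s(x)=\sin(\theta+\pi/4)$. Both $\cos\theta$ and $\cos(\theta+2\pi/3)$ are linear combinations of $s(x)$ and $s(-x)$. By the triple-angle formula, second-layer units with these two net inputs have the same output.

Theorem 2 has several consequences for learning. Together with Proposition 1, it shows that a reduced network has the least size and the least depth among all networks computing its I/O function. Each I/O function also has exactly one canonical parameterization, obtained by normalizing signs and sorting units lexicographically, one depth at a time.

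Finally, in a family that is jointly analytic in the input and in $N$ parameters, almost every choice of $2N+1$ sample points distinguishes all the functions (Sontag, 2002; Grohs and Trödler, 2026, Lemma 2.6). For the activations of Theorem 2, that many exact samples therefore determine every reduced network of a given architecture, up to relabeling and sign flips.

## 4 Proofs

**Proof of Proposition 2.**

We first show that in a network of depth at most $L$ satisfying (R1) and (R2), the functions $1,x_1,\dots,x_n$ and $y_j$ are linearly independent.

Let $n=1$. The net inputs at depth one form a family of level $0$. Suppose that for each $i\le l$ the net inputs at depth $i$ form a family of level $i-1$. By $(I_{i-1})$, the outputs at depth $i$ are independent modulo $W_{i-1}$. Hence $1$, $x$ and the outputs of depth at most $l$ are independent, and the net inputs at depth $l+1$ lie in $W_l\setminus W_{l-1}$. By (R2), these net inputs, if there are any, form a family of level $l$. Induction gives the claim.

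For general $n$, choose a line through the origin that is orthogonal to none of the non-zero vectors $\mathbf w_j$, $\mathbf w_j\pm\mathbf w_p$. Restriction to this line preserves (R1) and (R2). So in any linear relation the coefficients of the $y_j$ vanish, and then so do the others.

Now take two reduced networks with the same I/O function. We amalgamate them, as in Vlačić and Bölcskei (2022). Insert the units of the second into the first in order of depth. If a unit's bias and incoming weights agree up to a common sign with those of a unit already present, flip it if necessary and identify the two. Otherwise add it as a new unit. By (R2), distinct units of the second network remain distinct.

The amalgam has depth at most $L$ and satisfies (R1) and (R2). By linear independence, the two networks give it the same output weights and output bias. By (R3), each network consists exactly of the units with $\beta_j\ne0$ and their ancestors. So the two coincide. □

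The remaining proofs use two lemmas. The first abstracts the extremal-pole argument of Kainen et al. (1994). Let $\Gamma$ be the group of maps $x\mapsto ax+b$ with $a>0$ and $b\in\mathbf R$.

**Lemma 1.** *Let $\Gamma$ act freely on a set $X$, and let $S\subset\Gamma$ and $Z\subset X$ be finite and non-empty. Some point of $SZ$ has only one representation $\gamma z$ with $\gamma\in S$, $z\in Z$. If $|Z|\ge2$, there are at least two such points.*

*Proof.* Order $\Gamma$ by comparing values at large $x$. This order is invariant under left and right multiplication. Identify an orbit meeting $Z$ with $\Gamma$, and let $Z_0$ be the part of $Z$ in it. The products $(\max S)(\max Z_0)$ and $(\min S)(\min Z_0)$ are uniquely represented, and they differ if $|Z_0|\ge2$. If $|Z_0|=1<|Z|$, a second orbit supplies the second point. □

The group $\Gamma$ acts freely on $\mathbf C\setminus\mathbf R$. For $d\ge2$, it also acts freely on polynomials of degree $d$ modulo constants, by $P\mapsto P\circ\gamma^{-1}$. Indeed, if $P(ax+b)-P(x)$ is constant, the two leading coefficients give $a=1$ and $b=0$.

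The second lemma is the pole-order argument familiar from Liouville's theory of integration (Rosenlicht, 1976). Call a discrete valuation $\operatorname{ord}$ of a differential field *transversal* if it is trivial on $\mathbf C$, its valuation ring is closed under differentiation, and its maximal ideal is not.

**Lemma 2.** *Let $\operatorname{ord}$ be transversal. If $y\ne0$ and $\operatorname{ord}y>0$, then $\operatorname{ord}(y'/y)=-1$. If $\operatorname{ord}a\ge0$, then $\operatorname{ord}(y'+ay)\ne-1$ for every $y$.*

*Proof.* Some $\pi$ in the maximal ideal has a unit as its derivative, and such a $\pi$ must have order one. Writing $y$ as a unit times a power of $\pi$ gives $\operatorname{ord}y'=\operatorname{ord}y-1$ when $\operatorname{ord}y\ne0$. So $y'+ay$ has order at most $-2$ if $\operatorname{ord}y<0$, and non-negative order otherwise. □

**Proof of Theorem 2.**

We prove $(I_l)$ for all $l$. In a sum $\sum c_js(f_j)$, parity lets us replace any $f_j$ by $-f_j$. There are three cases:

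1. Some exponent of $s$ has degree at least two.
2. All exponents are linear, and $R_P$ has a pole for some exponent $P$.
3. The derivative (1) is an exponential polynomial plus a rational function.

The first two cases share a construction.

*A tower of fields.* Embed the field of meromorphic germs at $0$ in an algebraically closed differential field $\Omega$, with constants $\mathbf C$, in which every linear equation has a fundamental system. Such a field is obtained by repeatedly taking algebraic and Picard–Vessiot extensions, neither of which adds constants.

For a differential subfield $K\supset\mathbf C$, let $K^+$ be the smallest algebraically closed subfield of $\Omega$ that contains $K$ and all primitives of its own elements. It is the union of the finite towers over $K$ in which each step $F\subset F_1$ is either finite Galois or of the form $F_1=F(\tau)$, with $\tau$ transcendental and $\tau'\in F$. Put

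$$k_{-1}=\mathbf C,\quad T_0=\mathbf C[x],\quad K_l=\operatorname{Frac}T_l,\quad k_l=K_l^+,\quad T_{l+1}=T(k_l).$$

**Lemma 3.** *(a) If $0\ne y\in k_l$ and $y'/y\in K_l$, then $y^N\in K_l$ for some $N\ge1$.*

*(b) Let $a,b\in K_l$. If $y'+ay=0$ has no non-zero solution in $k_l$, then any solution of $y'+ay=b$ in $k_l$ lies in $K_l$.*

*Proof.* It suffices to descend one step $F\subset F_1$ of a tower. In the Galois case use the Galois group. In the other case use the maps $\tau\mapsto\tau+c$, $c\in\mathbf C$. In both cases these automorphisms commute with differentiation and have fixed field $F$.

In (b) the solution is unique, so it is fixed. In (a) each automorphism multiplies $y$ by a constant. For a finite group, a power of $y$ is then fixed. For translations, the finite set of zeros and poles of the rational function $y(\tau)$ is translation invariant. It is therefore empty, and $y\in F$. □

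In a $\mathbf Z$-graded domain, write $\operatorname{top}z$ for the largest grade of a non-zero component of $z$.

**Lemma 4.** *(a) Let $f\in T_l\setminus k_{l-1}$. Then $f$ and any finitely many other elements of $T_l$ lie in a $\mathbf Z$-graded domain $A\subset T_l$ in which $k_{l-1}$ has grade zero and $\operatorname{top}f>0$. For $l\ge1$, differentiation preserves each grade.*

*(b) If $Q\in T_l$ and $y'=Q'y$ has a non-zero solution in $k_l$, then $Q\in k_{l-1}$.*

*Proof.* (a) For $l=0$ use the usual grading of $\mathbf C[x]$. For $l\ge1$ take $A$ and $G$ from Theorem 1(c), with $k=k_{l-1}$. The tori of $G$ generate a closed normal subgroup. The quotient is connected and contains no non-trivial torus, so it is unipotent. If it were non-trivial, it would map onto the additive group. This is impossible because $k_{l-1}$ is closed under taking primitives.

Thus $G$ is generated by tori, and some one-parameter subgroup $\mathbf C^*\to G$ moves $f$. Its eigenspaces grade $A$. Reversing the grading if necessary gives $\operatorname{top}f>0$.

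(b) By Lemma 3(a), $y^N=a/b$ with non-zero $a,b\in T_l$. Hence

$$NQ'ab=a'b-ab'.$$

Suppose $Q\notin k_{l-1}$. For $l=0$, the left side has the larger degree. For $l\ge1$, apply (a) to $Q,a,b$. The top component of $Q$ is not a constant, so $\operatorname{top}Q'=\operatorname{top}Q>0$, and the left side has the larger top grade. Both are contradictions. □

For $z\in T_{l+1}$, let $M(z)$ be the $k_l$-span of $z,z',z'',\dots$. This is a finite-dimensional differential module. We call its composition factors the *factors* of $z$.

For a function $Q\in T_l$ analytic on $\mathbf R$, write $[Q]$ for the module $k_le^Q$. The module $[0]$ is called *trivial*. Since $\Omega$ has constants $\mathbf C$, isomorphic one-dimensional submodules of $\Omega$ are equal. So Lemma 4(b) gives

$$[Q]\cong[\tilde Q]\ \Longrightarrow\ Q-\tilde Q\in k_{l-1}. \tag{2}$$

**Lemma 5.** *For all $l\ge 0$ we have $W_l\subset T_l$, and the following hold in $T_{l+1}$.*

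*(a) A factor of $z_1$ that is not a factor of any of $z_2,\dots,z_J$ is a factor of $z_1+\dots+z_J$.*

*(b) An element lies in $k_l$ if and only if all its factors are trivial.*

*(c) If $z$ is a unit, then $M(z)=k_lz$.*

*(d) Let $\varphi$ be admissible and $f\in W_l$ non-constant. Then $\varphi(f)\in T_{l+1}$. Its factors are the modules $[P(f)]$, for all exponents $P$ of $\varphi$, and possibly the trivial module.*

*Proof.* Part (a) follows from $M(z_1)\subset M(z_1+\dots+z_J)+\sum_{j>1}M(z_j)$. For (b), a module with only trivial factors is built by adjoining successive primitives, and $k_l$ is closed under this operation; the converse is clear. Part (c) is Theorem 1(b).

For (d), assume $W_l\subset T_l$. Then $f,f'\in k_l$, so the derivatives of $\varphi(f)$ have the same $k_l$-span as the functions $\varphi^{(i)}(f)$. Write $\varphi^{(m)}$ as in (1). The modules $\mathbf C(x)e^P$ are simple and pairwise non-isomorphic over $\mathbf C(x)$, so $\varphi^{(m)}$ generates their whole direct sum. Hence the $\varphi^{(i)}(f)$ with $i\ge m$ span $\sum_P[P(f)]$. Adjoining $\varphi^{(m-1)}(f),\dots,\varphi(f)$ in turn adds only trivial factors. Taking $\varphi=s$ gives $W_{l+1}\subset T_{l+1}$, which completes the induction. □

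An *$l$-sum* is a sum $\sum c_js(f_j)$ over a family of level $l$, with all $c_j\in\mathbf C\setminus\{0\}$. Write $W_l^{\mathbf C}$ for the complex span of $W_l$. Every element of $W_{l+1}^{\mathbf C}\setminus W_l^{\mathbf C}$ is an $l$-sum plus an element of $W_l^{\mathbf C}\subset k_l$, and it has the same non-trivial factors as that $l$-sum.

In Cases 1 and 2 we show by induction that every $l$-sum has a non-trivial factor. By Lemma 5(b), this gives $(I_l)$ and $W_{l+1}^{\mathbf C}\cap k_l=W_l^{\mathbf C}$. At stage $l$ we may therefore use

$$W_l^{\mathbf C}\cap k_{l-1}=W_{l-1}^{\mathbf C}, \tag{3}$$

which is clear for $l=0$. In particular, each $f\in W_l\setminus W_{l-1}$ lies outside the algebraically closed field $k_{l-1}$, and so is transcendental over it.

*Case 1.* Let $d\ge2$ be the largest degree of an exponent. We prove two statements together.

$(A_l)$ If $f,g\in W_l\setminus W_{l-1}$ and $P(f)-\tilde P(g)\in k_{l-1}$ for complex polynomials $P,\tilde P$ of degree $d$, then $g=af+b$ with $a,b$ real.

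$(B_l)$ Every $l$-sum has a non-trivial factor $[P(h)]$, where $h\in W_l\setminus W_{l-1}$ and $P$ is an exponent of $s$ of degree $d$. If $s$ has more than one exponent of degree $d$, there are two non-isomorphic such factors.

Statement $(A_0)$ is obvious.

*Deduction of $(B_l)$ from $(A_l)$.* Given an $l$-sum, use Lemma 4(a) to grade a ring containing all the $f_j$. Number them so that $\delta=\operatorname{top}f_1>0$ is the largest of their top grades.

The terms in which $f_j$ is a real affine function of $f_1$ add up to $\varphi(f_1)$. After sign changes, $\varphi=\sum c_j\,s\circ\gamma_j$ with distinct $\gamma_j\in\Gamma$. Apply Lemma 1 to $S=\{\gamma_j^{-1}\}$ and the exponents of degree $d$. It gives an exponent $Q$ of $\varphi$ that equals some $P\circ\gamma_j$, with $\deg P=d$, up to an additive constant. It gives two such exponents if $s$ has more than one exponent of degree $d$.

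By Lemma 5(d), $[Q(f_1)]=[P(f_j)]$ is a factor of $\varphi(f_1)$. By (2) and the transcendence of $f_1$, this factor is non-trivial, and different $Q$ give non-isomorphic factors.

Suppose it were also a factor of a remaining term $s(f_i)$. Then $Q(f_1)-\tilde P(f_i)\in k_{l-1}$ for an exponent $\tilde P$ of $s$. Therefore

$$d\delta=\operatorname{top}\tilde P(f_i)\le\delta\deg\tilde P,$$

so $\deg\tilde P=d$. By $(A_l)$, $f_i$ is a real affine function of $f_1$, contrary to its choice. Lemma 5(a) now gives $(B_l)$.

*Deduction of $(A_{l+1})$ from $(A_l)$ and $(B_l)$.* Let $f,g\in W_{l+1}\setminus W_l$ satisfy $P(f)-\tilde P(g)\in k_l$. Shift $f$ and $g$ by complex constants to remove the terms of degree $d-1$ from $P$ and $\tilde P$, and call the results $X$ and $Y$. For some constant $c\ne0$, the relation becomes

$$\prod_{\omega^d=c}(Y-\omega X)=H(X,Y), \tag{4}$$

where $H$ is a polynomial over $k_l$ of total degree at most $d-2$. If some $Y-\omega X$ vanishes, then $g=af+b$ with complex constants $a,b$. These are real, because $f$ and $g$ are real and $f$ is non-constant. We suppose that none vanishes and derive a contradiction.

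By $(B_l)$ we have $X\notin k_l$. Grade a ring containing $X$ and $Y$ so that $\operatorname{top}X>0$. Let $\delta>0$ and $-\delta'$ be the largest and smallest grades occurring in $X$ or $Y$.

Any two of the elements $Y-\omega X$ span $\mathbf CX+\mathbf CY$, so all but at most one have top grade $\delta$. The right side of (4) has top grade at most $(d-2)\delta$. Hence one of these elements, say $v$, has $\operatorname{top}v\le-\delta$, and so $\delta'\ge\delta$. The same argument for the reversed grading shows that another, say $u$, involves only grades at least $\delta'$. Thus $\delta=\delta'$, and $u,v$ are homogeneous of grades $\delta,-\delta$.

Express (4) in terms of $u$ and $v$, and compare the components of grade $(d-2)\delta$. On the left is a non-zero constant times $u^{d-1}v$. On the right is an element of $k_lu^{d-2}$. Hence $uv\in k_l\setminus\{0\}$, so $u$ and $v$ are units of $T_{l+1}$.

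By Lemma 5(c), $M(u)$ and $M(v)$ are one-dimensional. Both $u$ and $v$ lie in $W_{l+1}^{\mathbf C}\setminus W_l^{\mathbf C}$. So $(B_l)$ shows that $s$ has just one exponent $P_0$ of degree $d$, and that

$$u\in k_le^{P_0(h)},\qquad v\in k_le^{P_0(\tilde h)}$$

for some $h,\tilde h\in W_l\setminus W_{l-1}$. By parity, $P_0(-x)$ is also an exponent. It must equal $P_0(x)$, so $d$ is even.

Since $uv\in k_l$, Lemma 4(b) gives $P_0(h)+P_0(\tilde h)\in k_{l-1}$. By $(A_l)$, $\tilde h=ah+b$ with $a,b$ real. But $1+a^d\ne0$, so $P_0(h)+P_0(ah+b)$ is a polynomial of degree $d$ in $h$. This contradicts the transcendence of $h$ over $k_{l-1}$ and finishes Case 1.

*Case 2.* Write the exponents as $\mu x$ and their coefficients in (1) as $R_\mu$. We prove by induction that every $l$-sum $z=\sum c_js(f_j)$ has two non-isomorphic non-trivial factors.

Write $\operatorname{Ei}(y)$ for a fixed primitive of $e^yy'/y$. By partial fractions and integration by parts, $R_\mu e^{\mu x}$ has an $m$-fold primitive of the form

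$$s_\mu(x)=r_\mu(x)e^{\mu x}+\sum_\sigma p_{\mu\sigma}(x)\operatorname{Ei}\big(\mu(x-\sigma)\big).$$

Here $\sigma$ runs over the poles of $R_\mu$, the $p_{\mu\sigma}$ are polynomials, and $r_\mu$ is rational with no other poles. For each such $\sigma$,

$$p_{\mu\sigma}\ne0\quad\text{or}\quad r_\mu\text{ has a pole at }\sigma, \tag{5}$$

since otherwise $R_\mu$ would be regular there.

For non-constant $f\in W_l$, the same formula defines $s_\mu(f)\in T_{l+1}$, each of whose factors is $[\mu f]$ or trivial. Moreover $s(f)-\sum_\mu s_\mu(f)\in k_l$. Indeed, applying $(1/f')\,d/dx$ to it $m$ times gives an element of $k_l$, and $k_l$ is closed under taking primitives.

Among the $\mu$ for which $R_\mu$ has a pole, choose $\lambda$ of largest modulus. Consider those $f_j$ that are real multiples of $f_1$ modulo $W_{l-1}$. After sign changes, we can choose one of them, $g$, so that they all have the form

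$$f_j=a_jg+h_j,\qquad 0<a_j\le1,\quad h_j\in W_{l-1}.$$

We show that $[\lambda g]$ is a factor of $z$. By parity, $-\lambda$ is an equally valid choice of $\lambda$. The modules $[\lambda g]$ and $[-\lambda g]$ are non-trivial and non-isomorphic by (2), so this suffices.

If $[\mu f_j]\cong[\lambda g]$, then $f_j-(\lambda/\mu)g\in W_{l-1}^{\mathbf C}$ by (2) and (3). Taking imaginary parts shows that $\lambda/\mu$ is real. So $f_j$ is one of the functions just considered, and $\mu=\lambda/a_j$. Conversely, these pairs $(j,\mu)$ do give $[\lambda g]$, because $e^{\mu h_j}$ is a unit of $T_l$.

Let $z_1$ be the sum of $c_js_\mu(f_j)$ over these pairs. By Lemma 5(a) and (b), it is enough to prove $z_1\notin k_l$.

If $a_j<1$, then $|\lambda/a_j|>|\lambda|$, so the corresponding $r_\mu$ is a polynomial and there are no $\operatorname{Ei}$ terms. Consequently

$$z_1=\rho\,e^{\lambda g}+\sum_\kappa q_\kappa\operatorname{Ei}\big(\lambda(g-\kappa)\big),\qquad \rho=\sum_{(j,\mu)}c_jr_\mu(f_j)e^{\mu h_j}.$$

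Here $\kappa\in k_{l-1}$ runs over the distinct values $\sigma-h_j$, with $a_j=1$ and $\sigma$ a pole of $R_\lambda$. The coefficient $q_\kappa$ is the sum of the corresponding $c_jp_{\lambda\sigma}(f_j)$.

No $g-\kappa$ is a unit of $T_l$. This is clear for $l=0$, and for $l\ge1$ it follows from the induction hypothesis and Lemma 5(c). Let $A=\mathbf C[x]$ if $l=0$. Otherwise let $A\subset T_l$ be a Picard–Vessiot ring containing $g$ and all the $e^{\pm\mu h_j}$; we may enlarge it as needed.

A minimal prime of $A$ over $g-\kappa$ has height one and is not a differential ideal. It therefore defines a transversal valuation $\operatorname{ord}_\kappa$ of $\operatorname{Frac}A$. For $\tilde\kappa\ne\kappa$ we have $\operatorname{ord}_\kappa(g-\tilde\kappa)=0$, because $\kappa-\tilde\kappa$ is a unit of $A$.

Suppose $z_1\in k_l$. The element $\theta=e^{\lambda g}$ lies outside $k_l$, so it is transcendental over $k_l$. If some $q_\kappa\ne0$, Theorem 1(a) gives constants $\epsilon_\kappa$, not all zero, with

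$$\sum_\kappa\epsilon_\kappa\operatorname{Ei}\big(\lambda(g-\kappa)\big)\in k_l(\theta).$$

Expand this element as a Laurent series in $\theta$ and differentiate. The coefficient $y\in k_l$ of $\theta$ satisfies

$$y'+\lambda g'y=\sum_\kappa\epsilon_\kappa e^{-\lambda\kappa}\,\frac{(g-\kappa)'}{g-\kappa}. \tag{6}$$

The homogeneous equation has no non-zero solution in $k_l$, so $y\in K_l$ by Lemma 3(b). Take $A$ large enough that $y\in\operatorname{Frac}A$. If $\epsilon_\kappa\ne0$, the right side of (6) has $\operatorname{ord}_\kappa$ equal to $-1$, contradicting Lemma 2. Hence all $q_\kappa$ vanish.

Some $\kappa=\sigma-h_j$ arises from only one pair $(\sigma,j)$. To see this, order the torsion-free abelian group $W_{l-1}^{\mathbf C}$, and take the largest $\sigma$ and the smallest of the distinct $h_j$ with $a_j=1$. For this $\kappa$, the equation $q_\kappa=0$ gives $p_{\lambda\sigma}=0$, so $r_\lambda$ has a pole at $\sigma$ by (5).

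Exactly one term of $\rho$ then has negative $\operatorname{ord}_\kappa$. Thus $\rho\ne0$ and $z_1=\rho\theta\notin k_l$. This contradiction finishes Case 2.

*Case 3.* Integrating (1) gives

$$s=E+r+\sum_{\sigma\in Z}p_\sigma(x)\log(x-\sigma).$$

Here $E$ is an exponential polynomial, $r$ is rational, $Z\subset\mathbf C\setminus\mathbf R$ is finite, and the $p_\sigma$ are non-zero polynomials. By the hypothesis of the theorem, $Z$ is non-empty.

We use a different tower. Put $F_0=\mathbf C$, $L_0=\mathbf C(x)$, and

$$F_{l+1}=L_l\big(e^{\lambda f}:f\in W_l,\ \lambda\in\mathbf C\big),\qquad L_{l+1}=F_{l+1}\big(\log(f-\sigma):f\in W_l,\ \sigma\in Z\big).$$

These are differential fields, and $W_l\subset L_l$. Apply Theorem 1(a) over $L_l$, with a transcendence basis of $F_{l+1}/L_l$ chosen among the exponentials. It shows that any of these logarithms that are $\mathbf C$-linearly independent modulo $L_l$ are algebraically independent over $F_{l+1}$.

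Choose among the logarithms a basis of their span modulo $L_l$, for each $l$. This exhibits every $L_l$ as a field of rational functions over $F_l$, in variables whose derivatives lie in $F_l$. For $l=0$ the variable is $x$. Each element of $W_l$ is a polynomial of degree at most one in these variables.

We prove the following by induction. It implies $(I_l)$, since $W_l\subset F_{l+1}$.

$(C_l)$ For every family of level $l$ and all non-zero $\alpha_j\in F_{l+1}$, we have $\sum\alpha_js(f_j)\notin F_{l+1}$.

Each $f_j-\sigma$ has degree exactly one over $F_l$, and so is irreducible. This is clear for $l=0$, and otherwise follows from $(C_{l-1})$.

Next, if $f_j-\sigma=\alpha(f_i-\tilde\sigma)$ with $\alpha\in F_l$, then $f_j$ is a real affine function of $f_i$. Again this is clear for $l=0$. For $l\ge1$, write $f_i$ and $f_j$ modulo $W_{l-1}$ as real combinations of functions $s(g_p)$, where the $g_p$ form one family of level $l-1$. By $(C_{l-1})$, the two coefficient vectors are proportional with ratio $\alpha$. So $\alpha$ is a real constant, and so is $f_j-\alpha f_i$.

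After sign changes, those $f_j$ that are real affine functions of $f_1$ equal $\gamma_j(f_1)$ for distinct $\gamma_j\in\Gamma$. For them, $f_j-\sigma$ is a constant multiple of $f_1-\gamma_j^{-1}\sigma$. Lemma 1 and the preceding paragraph now give a pair $(j,\sigma)$ such that $\pi=f_j-\sigma$ is not associate to $f_i-\tilde\sigma$ for any other pair $(i,\tilde\sigma)$.

The $\pi$-adic valuation of $L_l$ is transversal. Indeed, rescale $\pi$ so that one variable has coefficient $1$. Its derivative is then non-zero and does not involve that variable, so it is not divisible by $\pi$.

Any $\mathbf C$-linear combination of the $\log(f_i-\tilde\sigma)$ that involves $\log\pi$ has a derivative of order $-1$. By Lemma 2, it cannot lie in $L_l$. Hence $\log\pi$ is transcendental over the field generated by $F_{l+1}$ and the other $\log(f_i-\tilde\sigma)$. The sum $\sum\alpha_is(f_i)$ equals $\alpha_jp_\sigma(f_j)\log\pi$ plus an element of that field, and $\alpha_jp_\sigma(f_j)\ne0$. This proves $(C_l)$.

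In all three cases, Proposition 2 completes the proof. □

**Proof of Theorem 3.**

Write $s=E+r$, where $E$ is an exponential polynomial and $r\ne0$ is rational and vanishes at infinity. This decomposition is unique, so $E$ and $r$ are real on $\mathbf R$. The poles of $r$ are non-real.

A non-trivial combination over a family of level $0$ can be written as $\sum c_j\,s\circ\gamma_j$, with distinct $\gamma_j\in\Gamma$ and $c_j\ne0$. By Lemma 1, some point is a pole of exactly one term, so the sum is not affine. This is $(I_0)$, and Proposition 2 gives sign-uniqueness at depth one.

For depth two we adapt the counting argument by which Tamari derived the Ore condition from amenability (see Bartholdi and Kielak, 2019, Appendix A).

The translates of $E$ span a finite-dimensional space. So there are a finite non-empty set $D\subset\mathbf Z$ and non-zero reals $\epsilon_p$ with $\sum_{p\in D}\epsilon_pE(x+p)=0$. Then

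$$\rho(x)=\sum_{p\in D}\epsilon_p\,s(x+p)$$

is a real rational function vanishing at infinity. Its poles are non-real, and it has at least one by Lemma 1. Let $m$ be their largest order.

Choose distinct positive numbers $\alpha_1,\dots,\alpha_{2m+1}$ such that no pole of $\rho$ is a critical value of any $\alpha_i\rho$. Only finitely many numbers are excluded. Put

$$\Phi_i(x)=\rho\big(\alpha_i\rho(x)\big)-\rho(0).$$

These real rational functions vanish at infinity, and their poles are non-real and of order at most $m$. Let $Z$ be the set of all their poles in the upper half-plane.

We claim that some finite $S\subset\Gamma$ satisfies

$$2m\,|SZ|<(2m+1)\,|S|. \tag{7}$$

Fix $\varepsilon>0$. The numbers $\operatorname{Im}z$, $z\in Z$, generate a free abelian multiplicative group of finite rank. A sufficiently large box $U$ in it satisfies $|U\cdot\operatorname{Im}Z|\le(1+\varepsilon)|U|$. Likewise, a large box $V$ in the additive group generated by $U\cdot\operatorname{Re}Z$ satisfies $|V+U\cdot\operatorname{Re}Z|\le(1+\varepsilon)|V|$.

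Let $S$ consist of the maps $x\mapsto ax+b$ with $a\in U$ and $b\in V$. Counting imaginary and real parts gives $|SZ|\le(1+\varepsilon)^2|S|$. For small $\varepsilon$, this proves (7).

Consider the real rational functions that vanish at infinity and have poles only in $SZ$ and its conjugate, of order at most $m$. They form a real vector space of dimension $2m|SZ|$. This space contains the functions $\Phi_i\circ\gamma^{-1}$, indexed by the $(2m+1)|S|$ pairs $(i,\gamma)$ with $\gamma\in S$. By (7), there is a non-trivial real relation $\sum c_{i\gamma}\,\Phi_i\circ\gamma^{-1}=0$. Written out, it says that

$$\sum_{c_{i\gamma}\ne0}\ \sum_{p\in D}c_{i\gamma}\epsilon_p\;s\Big(p+\alpha_i\sum_{q\in D}\epsilon_q\,s(\gamma^{-1}x+q)\Big)$$

is constant. With a suitable output bias, this is a network with two hidden layers that computes zero.

It remains to check that the network is reduced, once identical first-layer units are merged. The first-layer slopes are positive, so no two of those units are opposite. Conditions (R1) and (R3) are clear. Suppose two second-layer net inputs satisfy

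$$p+\alpha_i\,\rho\circ\gamma^{-1}=\pm\big(\tilde p+\alpha_j\,\rho\circ\tilde\gamma^{-1}\big).$$

Then $\gamma^{-1}\tilde\gamma$ permutes the poles of $\rho$, so some power of it fixes a non-real point and is the identity. Since $\Gamma$ is torsion-free, $\gamma=\tilde\gamma$. It follows that the sign is $+$, that $i=j$, and that $p=\tilde p$. So (R2) holds.

Doubling the output weights and output bias gives a second reduced network computing zero. The two are not related by relabeling and sign flips, since these preserve $\max|\beta_j|$. □

**Proof of Theorem 4.**

The translates of $s$ span a finite-dimensional space. Hence $\sum_{p\in D}\epsilon_ps(x+p)=0$ for some finite non-empty $D\subset\mathbf Z$ and non-zero reals $\epsilon_p$. This is a reduced network of depth one computing zero. Doubling its output weights gives an inequivalent one. □
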